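\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf The difference between 2SLS and OLS with many instruments and many endogenous variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper derives the joint limiting distribution of linear contrasts of the two-stage least squares (2SLS) and ordinary least squares (OLS) estimators when the number $p$ of endogenous variables, like the number $K$ of instruments, may be proportional to the sample size $n$. Any ratio $p/K$ bounded away from one is allowed. The instruments may have unbalanced leverages and different strengths in different directions. The errors may be non-normal with dependent coordinates, and no moment beyond the fourth is required. The centering and the variance are explicit. The fixed-$p$ centering is valid for $p=o(\sqrt n)$ and the fixed-$p$ variance for $p=o(n)$, and both thresholds are sharp. When $p$ is proportional to $n$, non-normality also shifts the mean of the limit. For fixed $p$, the result gives a corrected form of the main theorem of Huang, Wang and Yao (2023a). We apply it to a specification test that needs no resampling.
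\end{abstract}

\section{Introduction}

An instrumental variable (IV) regression can be large in two respects: it can have many instruments, and it can have many endogenous variables. Both occur, for example, when a long list of regressors is observed with error and repeated measurements serve as instruments. Distribution theory for the classical estimators has concentrated on the first.

One line of that theory lets the number $K$ of instruments grow with the sample size $n$ (Bekker, 1994). Another studies instruments that are weakly related to the endogenous variables (Staiger and Stock, 1997), and the two are combined by Chao and Swanson (2005) and Mikusheva and Sun (2022). Hansen, Hausman and Newey (2008), van Hasselt (2010) and Anderson, Kunitomo and Matsushita (2010) obtain limiting variances that account for the third and fourth moments of the errors. Anatolyev (2013) admits many exogenous regressors. In all of this work the number $p$ of endogenous variables is fixed, so that an estimator is a smooth function of finitely many quadratic forms. Methods for large $p$, such as those of Gautier and Rose (2011), use other estimators and exploit sparsity.

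Our starting point is Huang, Wang and Yao (2023a, hereafter HWY), who propose to assess instrument strength through the difference between 2SLS and OLS. Their Theorem 2 states that the difference is asymptotically normal when $p$ is fixed, $K/n\to\alpha\in(0,1)$, the rows of the instrument matrix are i.i.d., and all eigenvalues of the concentration matrix have a common order $s_n=O(n)$. The cases $s_n/n\to0$ and $s_n\asymp n$ are treated separately.

We prove a single central limit theorem for the two estimators in which the only restriction on the dimensions is that $K-p$ be of order $n$. The concentration matrix may have any rank and any eigenvalues of order at most $n$. Three effects appear that are absent for fixed $p$. In the centering, $K$ and $n$ are replaced by the roots of a scalar equation. The variance is inflated and gains a term. Finally, the third and fourth moments of the errors produce a bias of the same order as the standard deviation. Our assumptions are implied by those of HWY, and the comparison shows that their null distribution needs two corrections, one to the mean and one to the variance (Remark 2).

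The closest results in growing dimension come from two other fields. For OLS alone, Chang, Kuchibhotla and Rinaldo (2023) obtain Berry--Esseen bounds for contrasts in misspecified regressions when $p=o(n^{2/3})$, up to logarithms and under different moment conditions. The bias they isolate is the OLS part of ours when the instruments are irrelevant. In random matrix theory, our scalar equation is the information-plus-noise equation of Dozier and Silverstein (2007) evaluated at the origin. Hachem et al.\ (2013) and Hu, Hu and Bai (2026) bound the error of deterministic approximations to noncentral resolvents, and Fan et al.\ (2026) prove a local law for samples with dependent coordinates. Bai, Miao and Pan (2007) and Yin and Zhou (2023) find the fluctuations of bilinear forms for centered sample covariance matrices. The IV problem requires the joint fluctuations of two dependent noncentral inverses, and in one of them an arbitrary projection mixes the non-normal observations. To our knowledge, this joint law has not been obtained before.

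Section 2 sets out the model. Section 3 gives the limits of the estimators, their limiting distribution and the test. Section 4 shows by examples that the new terms are needed, and Section 5 concludes. The proofs are in the Appendix.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute coordinate and $\|\cdot\|_{L^m}$ for the $L^m$ norm of a random variable. The $i$-th coordinate vector is $\iota_i$. The $i$-th row of a matrix $M$, written as a column, is $M_i$. The maximum and minimum of $l$ and $m$ are $l\vee m$ and $l\wedge m$. All parameters may depend on $n$, except for a fixed constant $\tau\in(0,1)$.

\section{Model and assumptions}

We work with the system
\begin{equation}
y=Y\beta+u,\qquad Y=Z\Pi+V,
\end{equation}
in which $Y$ is $n\times p$ and $Z$ is $n\times K$. The rows $v_i$ of $V$ have a nonsingular covariance matrix $\Sigma_{VV}$. Both estimators are equivariant under nonsingular linear transformations of the regressors, so we normalize $\Sigma_{VV}=I_p$. A contrast $c'\beta$ in the original coordinates then corresponds to the vector $a=\Sigma_{VV}^{-1/2}c$. Put $M=Z\Pi$. The concentration matrix is $H=M'M$.

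\begin{assumption}
$Z$ is nonrandom with rank $K$, $\;p+\tau n\le K\le n$, and $\|H\|\le n/\tau$.
\end{assumption}

\begin{assumption}
(a) $u_i=\rho'v_i+\sigma e_i$ with $\|\rho\|^2+\sigma^2\le1/\tau$, where the $x_i=(v_i',e_i)'$ are independent copies of a vector $x=(v',e)'$ with mean zero and covariance $I_{p+1}$. (b) The variables $(x'Bx-\tr B)^2$ are uniformly integrable as $n$ varies and $B$ ranges over nonrandom matrices with $\|B\|_F\le1$.
\end{assumption}

A random $Z$ that is independent of the errors is covered by conditioning. Assumption 2(a) only writes down the linear projection of $u_i$ on $v_i$, and $e$ need not be independent of $v$. Assumption 2(b) is a concentration condition on quadratic forms, a stronger version of the one in Bai and Zhou (2008). When $p$ and the law of $x$ are fixed, it is equivalent to a finite fourth moment.

For growing $p$, Assumption 2(b) holds, for instance, if $x$ is a rotation of a vector with independent coordinates whose fourth powers are uniformly integrable. In that case the off-diagonal part of the form has a bounded fourth moment. Truncation splits the diagonal part into a term with bounded fourth moment and a term with small variance. The condition excludes multivariate $t$ errors with fixed degrees of freedom when $p\to\infty$.

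\section{The limit theory and the specification test}

The index $l=1$ refers to 2SLS and $l=2$ to OLS. Let $A_1=P=Z(Z'Z)^{-1}Z'$, $A_2=I_n$, $k_1=K$, $k_2=n$, and
\[
G_l=(Y'A_lY)^{-1},\qquad \hat\beta_l=G_lY'A_ly,\qquad \hat\Delta=\hat\beta_1-\hat\beta_2 .
\]

\subsection{Limits of 2SLS and OLS}

Let $\kappa_l$ be the positive root of
\begin{equation}\label{kappa}
\frac{k_l-p}{\kappa}+\tr(H+\kappa I)^{-1}=1,\qquad\text{that is,}\qquad \kappa+\tr\{H(H+\kappa I)^{-1}\}=k_l .
\end{equation}
The left side of the first equation is strictly decreasing in $\kappa$. Hence the root is unique, $k_l-p\le\kappa_l\le k_l$, and $\kappa_1\le\kappa_2$. Define
\[
Q_l=(H+\kappa_lI)^{-1},\qquad \gamma_l=\frac{\kappa_l}{k_l-p}=\frac1{1-\tr Q_l}\in[1,1/\tau],\qquad \theta_l=\kappa_lQ_l\rho .
\]

\begin{theorem}
Under Assumptions 1 and 2, both estimators exist with probability tending to one. For $l=1,2$ and nonrandom $a\in\mathbb R^p$ of bounded norm,
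\[
a'(\hat\beta_l-\beta-\theta_l)=O_p(n^{-1/2}),\qquad n\,a'(G_l-\gamma_lQ_l)a=O_p(n^{-1/2}).
\]
\end{theorem}

The number $\kappa_1$ acts as an effective number of instruments in the bias of 2SLS. The difference $\hat\Delta$ is centered at
\begin{equation}\label{Delta}
\Delta=\theta_1-\theta_2=-(\kappa_2-\kappa_1)Q_1Q_2H\rho .
\end{equation}
The second form of \eqref{kappa} gives $\kappa_2-\kappa_1\ge n-K$. Therefore $\|\Delta\|\asymp\|H\rho\|/n$ whenever $K\le(1-\tau)n$.

\subsection{Joint limiting distribution of 2SLS and OLS}

Take nonrandom $a_1,a_2\in\mathbb R^p$ of bounded norm, put $t_l=nQ_la_l$, and let
\[
T_n=\sqrt n\sum_{l=1}^2a_l'(\hat\beta_l-\beta-\theta_l).
\]
The choice $a_1=-a_2=a$ gives $T_n=\sqrt n\,a'(\hat\Delta-\Delta)$. The next condition is of Lindeberg type.

\begin{assumption}
$\|Mt_l\|_\infty+\|M\theta_l\|_\infty=o(\sqrt n)$ for $l=1,2$.
\end{assumption}

It holds if $\max_i\|M_i\|=o(\sqrt n)$, and in particular if $\|H\|=o(n)$. It holds in probability when the rows of $Z$ are i.i.d.\ centered normal, because $Mt_l$ and $M\theta_l$ are then spherically distributed. It also holds in probability under the assumptions of HWY. There the variables $w_i=\|M_i\|^2/n$ are i.i.d.\ and their sum tends to a constant. Comparing Laplace transforms at $1$ and $2$ gives $n\E(1-e^{-w_1})^2\to0$, so $\max_iw_i\to0$ in probability.

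Let $\pi_{li}=(A_l)_{ii}-M_i'Q_lM_i$, and define the following functions of $x$:
\[
\epsilon_l=(\rho-\theta_l)'v+\sigma e,\qquad
\phi_{li}=(M_i't_l)\,\epsilon_l-(M_i'\theta_l)\,v't_l,\qquad
\psi_l=(v't_l)\,\epsilon_l .
\]
Set
\[
g_{lm}=(t_l't_m)\E(\epsilon_l\epsilon_m)+t_l'(\rho-\theta_m)\,t_m'(\rho-\theta_l),\qquad
\Lambda_{lm}=\frac{\tr(Q_lQ_m)}{1-\tr(Q_lHQ_m)} .
\]
The last denominator is at least $1-\tr Q_m\ge\tau$. The limiting variance is $\Sigma_n=\sum_{l,m}(\Sigma^N_{lm}+\Sigma^C_{lm})$, where
\begin{align}
\Sigma^N_{lm}&=\frac{\gamma_{l\vee m}}n\Big\{\sum_i\E(\phi_{li}\phi_{mi})+\kappa_{l\wedge m}\,g_{lm}\notag\\
&\hspace{2.5cm}+\Lambda_{lm}\big[(t_l'Ht_m)(\theta_l'H\theta_m)+(t_l'H\theta_m)(\theta_l'Ht_m)\big]\Big\},\label{SN}\\
\Sigma^C_{lm}&=\frac1n\sum_i\Big\{\pi_{mi}\E(\phi_{li}\psi_m)+\pi_{li}\E(\phi_{mi}\psi_l)+\pi_{li}\pi_{mi}\big[\Cov(\psi_l,\psi_m)-g_{lm}\big]\Big\}.\label{SC}
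\end{align}
The limiting mean is
\begin{equation}\label{bias}
\cB_n=-\frac1{\sqrt n}\sum_{l=1}^2\sum_{i=1}^n\pi_{li}\Cov\big(v'Q_lv,\ \phi_{li}+\pi_{li}\psi_l\big).
\end{equation}
Both $\Sigma^C_{lm}$ and, up to $o(1)$, $\cB_n$ vanish for normal errors. In general $\Sigma_n=O(1)$ and $\cB_n=O(\sqrt{p/n})$.

\begin{theorem}
Under Assumptions 1, 2 and 3, for every real $z$,
\[
\E e^{\ii zT_n}-\exp\big(\ii z\cB_n-z^2\Sigma_n/2\big)\to0 .
\]
In particular, if $\liminf\Sigma_n>0$, then $(T_n-\cB_n)/\sqrt{\Sigma_n}\stackrel d\to N(0,1)$.
\end{theorem}

Here $T_n$ is defined arbitrarily when an estimator does not exist. Since $a_1$ and $a_2$ are arbitrary, the theorem gives the joint law of any fixed number of contrasts of the two estimators.

\begin{remark}
A simple sufficient condition for $\liminf\Sigma_n>0$ is that $a_1=-a_2=a$ is a unit vector, $K\le(1-\tau)n$, $\sigma\ge\tau$, and $e$ is normal and independent of $v$. Given $V$, $T_n$ is then normal with variance $n\sigma^2a'(G_1-G_2)a$. This stays away from zero by Theorem 1, because $(\gamma_lQ_l)^{-1}=H/\gamma_l+(k_l-p)I$ and $\gamma_2\le\gamma_1$.
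\end{remark}

The formulas simplify when $p$ is small or the instruments are weak.

\begin{corollary}
Under Assumptions 1, 2 and 3, if $p=o(n)$, then $\cB_n\to0$ and
\[
\Sigma_n=\frac1n\Var\sum_{l=1}^2\Big\{\sum_i\phi_{li}(x_i)+t_l'V'A_l(u-V\theta_l)\Big\}+o(1).
\]
If $p=o(\sqrt n)$, then $\theta_l$ may also be replaced by $k_l(H+k_lI)^{-1}\rho$ in $T_n$.
\end{corollary}

\begin{corollary}
Let Assumptions 1 and 2 hold with $\|H\|=o(n)$, and let $a_1=-a_2=a$ be a unit vector. Put $\varpi_n=n^{-1}\sum_i(nP_{ii}/K-1)^2$. Then Theorem 2 holds with
\begin{align*}
\Sigma_n&=\sigma^2\Big(\frac n{K-p}-\frac n{n-p}\Big)+\varpi_n\sigma^2\big\{\E[(a'v)^2e^2]-1\big\}+o(1),\\
\cB_n&=-n^{-1/2}\varpi_n\sigma\,\E[\|v\|^2(a'v)e]+o(1).
\end{align*}
\end{corollary}

\begin{remark}
For fixed $p$, Corollary 1 is the counterpart of Theorem 2(b) of HWY. It holds conditionally on $Z$, and it makes explicit the centering that they give up to a term $O_p(n^{-1/2})$. Corollary 2 is the counterpart of their Theorem 2(a), and differs from it in two ways.

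First, HWY center $\sqrt n\hat\Delta$ at zero whenever $s_n=o(n)$. By \eqref{Delta}, this is correct if and only if $\|H\rho\|=o(\sqrt n)$. For fixed $\rho\ne0$ and $\sqrt n\ll s_n\ll n$, the sequence $\sqrt n\|\hat\Delta\|$ diverges.

Second, their variance omits the term in $\varpi_n$. Independent and identically distributed instruments need not have balanced leverages (Anatolyev and Yaskov, 2017). Terms of this kind are familiar for fixed $p$, and one appears in the analysis of the $F$ statistic by Huang, Wang and Yao (2023b).
\end{remark}

\subsection{Covariance estimation and test procedure}

Let $\hat r=y-Y\hat\beta_2$, $\hat\sigma^2=\|\hat r\|^2/(n-p)$ and $\hat S=\hat\sigma^2(G_1-G_2)$. For a nonrandom $p\times p_0$ matrix $L$ of fixed rank $p_0$, consider
\[
\mathcal D_n=\hat\Delta'L(L'\hat SL)^{-1}L'\hat\Delta,\qquad
\lambda_n=\frac{(K-p)(n-p)}{\sigma^2(n-K)}\,\Delta'L(L'L)^{-1}L'\Delta .
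\]
The statistic is that of Durbin (1954), restricted to $p_0$ contrasts. It can be computed without knowing $\Sigma_{VV}$.

\begin{theorem}
Let Assumptions 1 and 2 hold with $\|H\|=o(n)$, $K\le(1-\tau)n$ and $\sigma\ge\tau$. Suppose either that $\varpi_n\to0$, or that $\E(e\mid v)=0$ and $\E(e^2\mid v)=1$. If $\lambda_n\to\lambda<\infty$, then $\mathcal D_n$ converges in distribution to the noncentral law $\chi^2_{p_0}(\lambda)$. If $\lambda_n\to\infty$, then $\mathcal D_n\to\infty$ in probability.
\end{theorem}

The test rejects when $\mathcal D_n$ exceeds the upper $\chi^2_{p_0}$ quantile. Under the conditions of the theorem, its asymptotic level is exact when $\|H\rho\|=o(\sqrt n)$. For fixed $p$ and $L=I_p$, it rejects with probability tending to one once $\|H\rho\|/\sqrt n\to\infty$. A rejection therefore points to strength of order at least $\sqrt n$, and does not establish strength of order $n$.

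\begin{remark}
Suppose that $p$ and the law of $x$ are fixed and $\|H\|=o(\sqrt n)$. For any leverages, the covariance matrix in Corollary 2 is then consistently estimated by
\[
n\hat S+n\varpi_n\Big\{G_2\Big(\sum_iY_iY_i'\hat r_i^2\Big)G_2-\hat\sigma^2G_2\Big\}.
\]
Indeed, $\sum_i\|M_i\|^4\le(\tr H)^2=o(n)$ and $\hat\beta_2-\beta-\rho=o_p(1)$. Hence $\sum_i(\hat r_i-\sigma e_i)^4=o_p(n)$, and the law of large numbers applies to $v_iv_i'e_i^2$.
\end{remark}

\section{Analytical illustrations}

In the three examples, $K\le(1-\tau)n$ and $a_1=-a_2=a$ is a unit vector.

\textbf{The centering.} Let $H=nI_p$ and $\rho=a$. By \eqref{kappa},
\[
a'\theta_l-\frac{k_l}{n+k_l}=-\frac{pn^2}{(n+\kappa_l)^2(n+k_l)} .
\]
The values for $l=1$ and $l=2$ differ by a quantity of exact order $p/n$. The fixed-$p$ centering of $\sqrt n\,a'\hat\Delta$ is thus valid here only if $p=o(\sqrt n)$.

\textbf{The variance.} Let $H=0$, with normal errors and $\sigma=1$. By Corollary 2, the limiting variance exceeds the fixed-$p$ value $n/K-1$ by the factor $Kn/\{(K-p)(n-p)\}$. This tends to one only if $p=o(n)$. It equals $8/3$ at $K=n/2$ and $p=n/4$.

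\textbf{The mean.} Let $x$ have i.i.d.\ coordinates with third moment $m_3$ and finite fourth moment. Take $\rho=(\iota_1-\iota_2)/\sqrt2$, $M_i=\rho$ for all $i$, and $a=(1,\dots,1)'/\sqrt p$. Then $a'\Delta=0$, $\kappa_l=k_l+O(1)$, $\sum_i\pi_{li}=\kappa_l$ and $\phi_{li}=-n\,v'a_l/(n+\kappa_l)$. Also $\Cov(v'Q_lv,v'a)=m_3\sqrt p/\kappa_l+O(1/n)$ and $\Cov(v'Q_lv,\psi_l)=O(1/n)$. Hence
\[
\cB_n=m_3\sqrt{\frac pn}\;\frac{n-K}{2(n+K)}+o(1).
\]
Skewness moves the limit of $\sqrt n\,a'\hat\Delta$ away from zero when $p\asymp n$.

\section{Conclusion}

Contrasts of 2SLS and OLS remain jointly asymptotically normal when the endogenous variables are as numerous as any fixed fraction of the instruments. The fixed-$p$ centering fails at $p\asymp\sqrt n$. At $p\asymp n$ the fixed-$p$ variance fails as well, and the shape of the error distribution enters the mean. Our analysis assumes homoskedasticity and gives no rate of convergence. We estimate the variance only under weak instruments, and feasible studentization for strong instruments with $p\asymp n$ is left open.

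\appendix
\section{Proofs of main results}

The argument combines leave-one-out identities, in the spirit of El Karoui et al.\ (2013), with the characteristic function form of Stein's method (Tikhomirov, 1980).

\subsection{Preliminaries}

Throughout, $n$ is large. The constants $c,C>0$ and the bounds implied by $O(\cdot)$ and $o(\cdot)$ are nonrandom and do not depend on $i$. We write $\E_i$ for integration over $x_i$ alone, and call a variable \emph{$i$-free} if it does not depend on $x_i$. For $i$-free $F_i$ and $j$-free $U_{ij}$,
\begin{align}
\E\|F-\E F\|^2&\le\sum_i\E\|F-F_i\|^2,\label{ES}\\
\E\Big\{\sum_i(U_i-\E_iU_i)\Big\}^2&\le\sum_{i,j}\E(U_i-U_{ij})^2.\label{SK}
\end{align}
The first is the Efron--Stein inequality. For the second, the operators $1-\E_i$ are commuting orthogonal projections. The $(i,j)$ term of the expanded square therefore equals $\E[(U_i-\E_jU_i)(U_j-\E_iU_j)]$, and Cauchy--Schwarz applies.

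For martingale differences $\Xi_i$ with respect to $(\mathcal F_i)$, and for $U_i\ge0$, we have (Burkholder, 1973)
\begin{equation}\label{BR}
\begin{gathered}
\E\Big(\sum_i\Xi_i\Big)^4\le C\,\E\Big(\sum_i\E(\Xi_i^2\mid\mathcal F_{i-1})\Big)^2+C\sum_i\E\Xi_i^4,\\
\Big\|\sum_i\E(U_i\mid\mathcal F_{i-1})\Big\|_{L^2}\le C\Big\|\sum_iU_i\Big\|_{L^2}.
\end{gathered}
\end{equation}
The Hoeffding, Bennett, bounded differences and Gaussian concentration inequalities are used in their textbook forms (Boucheron, Lugosi and Massart, 2013).

\textbf{Truncation.} Since $p+1\le n$, Assumption 2(b) with $B=I/\sqrt{p+1}$ gives $\PP(\|x\|^2>2n)=o(1/n)$. We may therefore replace every $x_i$ by $x_i1\{\|x_i\|^2\le2n\}$, and we do so from now on. The unsubscripted $x$ keeps the original law.

Let $\|B\|_F\le1$ and $\|w\|\le1$. As $|\tr B|\le\sqrt n$, uniform integrability shows that truncation changes $x'Bx$ and $x'w$ by $o(1)$ in $L^2$. The change occurs on an event of probability $o(1/n)$. Hence, uniformly in $B$ and $w$,
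\begin{equation}\label{mom}
|\E x_i'w|+|\E x_i'Bx_i-\tr B|=o(n^{-1/2}),\qquad \E(x_i'w)^4\le C,
\end{equation}
and the variables $(x_i'Bx_i-\tr B)^2$ remain uniformly integrable. We also use the following fact. If the $U_n^2$ are uniformly integrable and $|U_n|\le L_n\to\infty$, then $\E U_n^4=o(L_n^2)$; this follows by splitting at $|U_n|=\sqrt{L_n}$.

The first lemma gives invertibility. For $A=I$ and i.i.d.\ entries, such a bound is due to Tikhomirov (2016). The Gaussian smoothing in Step 3 is borrowed from Oliveira (2016) and Mourtada (2022).

\begin{lemma}\label{Linv}
If $A$ is a nonrandom orthogonal projection of rank at least $p+\tau n/2$, then $\PP\{\lambda_{\min}(Y'AY)\le cn\}\le e^{-cn}$, with $c$ independent of $A$.
\end{lemma}

\begin{proof}
Let $S$ index the $\lfloor\tau n/4\rfloor$ largest diagonal entries of $A$, so that $\sum_{i\in S}A_{ii}\ge2c_0n$ for some $c_0>0$. Let $Y^\circ$ be $Y$ with $v_i$ set to zero for $i\in S$. We use two projections below $A$.

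The first, $A_\flat$, projects on the vectors in the range of $A$ that vanish on $S$. Its rank is at least $p+\tau n/4$. The second, $A_\sharp$, projects on the vectors in the range of $A$ that are orthogonal to the leading $\lfloor c_0n\rfloor$ left singular vectors of $Y^\circ$. Since $\|Y^\circ\|_F^2\le Cn^2$ and $\tr(A-A_\sharp)\le c_0n$,
\[
\|A_\sharp Y^\circ\|^2\le Cn,\qquad \sum_{i\in S}(A_\sharp)_{ii}\ge c_0n .
\]
For a constant $\lambda\in(0,1)$ chosen in Step 3, put $G_\lambda=(Y'A_\flat Y+\lambda nI)^{-1}$. Both $G_\lambda$ and $A_\sharp$ are functions of $Y^\circ$.

\emph{Step 1.} Let $R=A_\flat-A_\flat YG_\lambda Y'A_\flat$. Then $\tr R\ge\tau n/4$ and
\[
R_{ii}=\min_d\{\|A_\flat(\iota_i-Yd)\|^2+\lambda n\|d\|^2\}.
\]
Let $G_\lambda^{(i)}$ be $G_\lambda$ with $v_i$ set to zero, and $q=v_i'G_\lambda^{(i)}v_i$. The choices $d=0$ and $d=G_\lambda^{(i)}v_i/q$ give $R_{ii}\le\min(1,1/q)$.

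Changing one row perturbs $G_\lambda$ by a matrix of rank at most two, and so changes its trace by at most $2/(\lambda n)$. The bounded differences inequality gives $\PP(|\tr G_\lambda-\E\tr G_\lambda|>t)\le2e^{-\lambda^2t^2n/2}$. Since $\|G^{(i)}_\lambda\|_F\le1/(\lambda\sqrt n)$, it follows that $\E|q-\E\tr G_\lambda|\to0$. Thus $\tau/4\le1/\E\tr G_\lambda+o(1)$, and $\tr G_\lambda\le6/\tau$ outside an exponentially small event.

Given $Y^\circ$, the variables $v_i'G_\lambda v_i$, $i\in S$, are independent, lie in $[0,2/\lambda]$, and have means at most $\tr G_\lambda$. By Hoeffding's inequality, outside an exponentially small event,
\begin{equation}\label{step1}
\tr G_\lambda\le6/\tau,\qquad \sum_{i\in S}v_i'G_\lambda v_i\le7n/\tau .
\end{equation}

\emph{Step 2.} Condition on $Y^\circ$ and fix a unit vector $w$. By \eqref{mom}, there is a constant $t_0>0$ such that $|\E e^{\ii tv_i'w}|\le e^{-t^2/4}$ for $|t|\le t_0$. Let $\chi\sim N(0,I_n)$ be independent of the data, and let $h(t)=\min\{|t|,(1-|t|)_+\}$. Then
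\[
\E e^{-t_0^2\|A_\sharp Yw\|^2/2}=\E e^{\ii t_0\chi'A_\sharp Yw}\le\E\exp\Big\{-\frac{t_0^2}4\sum_{i\in S}h\big((A_\sharp\chi)_i\big)^2\Big\}.
\]
The last sum is a $\sqrt n$-Lipschitz function of $\chi$ with mean at least $c\sum_{i\in S}(A_\sharp)_{ii}\ge cn$. By Gaussian concentration the right side is at most $2e^{-cn}$. Markov's inequality and homogeneity give $c_1>0$, independent of $\lambda$, such that each fixed point belongs to
\[
\mathcal E=\{w:\|w\|\ge1/2,\ \|A_\sharp Yw\|^2\le c_1n\}
\]
with conditional probability at most $e^{-c_1n}$.

\emph{Step 3.} Let $\mathsf N_w$ be the law $N(w,\sqrt\lambda\,G_\lambda)$. Step 2 and Fubini's theorem give $\E\,\mathsf N_0(\mathcal E)\le e^{-c_1n}$. Suppose that \eqref{step1} holds and that $\|AYw\|^2\le\lambda n$ for some unit vector $w$. For $\eta\sim\mathsf N_0$, the means of $\|\eta\|^2$ and $\|A_\sharp Y\eta\|^2/n$ are at most $C\sqrt\lambda$, with $C$ independent of $\lambda$. Hence $\mathsf N_w(\mathcal E)\ge1/2$ if $\lambda$ is small. By Cauchy--Schwarz,
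\[
\tfrac14\le\mathsf N_0(\mathcal E)\exp\big(\lambda^{-1/2}w'G_\lambda^{-1}w\big)\le\mathsf N_0(\mathcal E)\,e^{2\sqrt\lambda\,n}.
\]
If also $2\sqrt\lambda\le c_1/2$, this event has probability at most $4e^{-c_1n/2}$.
\end{proof}

Let $X$ have rows $x_i'$, and put $J=(I_p,0)'$ and $s_0=(\rho',\sigma)'$, so that $V=XJ$ and $u=Xs_0$. A superscript $(i)$ means that $x_i$ is set to zero while $M_i$ is kept. Let
\[
\Omega_0=\{\lambda_{\min}(Y'PY)\ge cn,\ \|u\|^2\le C_0n\},\qquad \Omega=\Omega_0\cap\bigcap_i\Omega_0^{(i)}.
\]
If $A$ projects on the vectors in the range of $P$ whose $i$-th coordinate vanishes, then $Y^{(i)\prime}PY^{(i)}\ge Y'AY$, so Lemma \ref{Linv} also covers $\Omega_0^{(i)}$. The $u_i^2$ are bounded by $Cn$ and have total variance $O(n)$. For large $C_0$, Bennett's inequality therefore gives $\PP(\|u\|^2>C_0n)\le(C/n)^{cC_0}$. We fix $C_0$ so that $\PP(\Omega^c)\le n^{-200}$.

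All variables below are bounded by $Cn^{10}$. A relation proved on $\Omega$ can thus be used under $\E$ or $\E_i$ at a cost $O(n^{-40})$ in $L^4$. We omit these errors.

\subsection{Proof of Theorem 1}

We embed the estimators in a family of linear problems. A \emph{system} is a nonrandom quadruple $(A,f,g,s)$ with $A\in\{A_1,A_2\}$, $\|f\|\le C\sqrt n$, $\|g\|\le Cn$ and $s\in\{0,s_0\}$. Let $k$ be the rank of $A$, and note that $AM=M$. On $\Omega_0$ define
\begin{gather*}
G=(Y'AY)^{-1},\qquad R=A-AYGY'A,\\
d=G\{Y'A(f+Xs)-g\},\qquad r=A(f+Xs-Yd).
\end{gather*}
Set all four to zero off $\Omega_0$, and put $b=s-Jd$. Everywhere, $\|G\|\le C/n$, $\|AYG\|\le C/\sqrt n$, $\|b\|\le C$ and $\|r\|\le C\sqrt n$. On $\Omega_0$,
\begin{equation}\label{sys}
r=Af-Md+AXb,\qquad Y'r=g,\qquad \tr R=k-p .
\end{equation}
The system $(A_l,0,0,s_0)$ has $d=\hat\beta_l-\beta$.

Let $\delta=\E\tr G$, $\gamma=1+\delta$, $\kappa=\gamma(k-p)$, $Q=(H+\kappa I)^{-1}$ and $\bar G=\gamma Q$. These are matched with the quantities of Section 3 at the end of this subsection. The deterministic solution of a system is
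\[
\bar d=Q(M'f+\kappa J's-\gamma g),\qquad \bar r=(Af-M\bar d)/\gamma,\qquad \bar b=s-J\bar d .
\]
It obeys the same norm bounds, and
\begin{equation}\label{det}
\gamma\bar r+M\bar d=Af,\qquad M'\bar r+(k-p)J'\bar b=g .
\end{equation}
Also put $\bar\omega_i=(A_{ii}-M_i'QM_i)/\gamma$.

A \emph{dual} system is one of the form $(A,f^*,g^*,0)$ with the same $A$. Its quantities carry a star. A system and a dual define the statistic
\[
F=n^{-1/2}\{f^{*\prime}(r-\bar r)+g^{*\prime}(d-\bar d)\}.
\]
The estimates of this subsection hold along every sequence of systems, and hence uniformly over systems with given norm bounds.

The leave-one-out quantities are
\begin{gather*}
z_i=G^{(i)}Y^{(i)\prime}A\iota_i,\quad \varrho_i=R^{(i)}_{ii},\quad \delta_i=\tr G^{(i)},\quad
\omega_i=\frac{\varrho_i}{1+\varrho_i\delta_i},\quad \mu_i=\frac{r_i^{(i)}}{1+\varrho_i\delta_i},\\
\zeta_i=v_i'z_i,\quad q_i=v_i'G^{(i)}v_i,\quad \chi_i=q_i-\delta_i,\quad \xi_i=|\zeta_i|+|\chi_i|,\quad D_i=(1+\zeta_i)^2+\varrho_iq_i,\\
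\eps_i=x_i'b^{(i)},\quad \eta_i=x_i'b,\quad \nu_i=1+|r^{(i)}_i|,\quad N_i=\nu_i+|\eps_i| .
\end{gather*}
Those in the first line are $i$-free, and so is $\nu_i$. We have $\|z_i\|+\|G^{(i)}\|_F\le C/\sqrt n$, $\xi_i\le C$ and $N_i\le C\sqrt n$. The moment facts around \eqref{mom}, applied to $\sqrt n\chi_i$ and $\sqrt n\zeta_i$, give
\begin{equation}\label{xi}
\E_i\xi_i^2\le C/n,\qquad \E_i\xi_i^4=o(1/n),\qquad |\E_i\zeta_i|+|\E_i\chi_i|=o(1/n).
\end{equation}
Expand $N_iN_i^*$ and use the uniform integrability of $(\eps_i\eps_i^*)^2$. This yields
\begin{equation}\label{xiN}
\begin{gathered}
\E_i(\xi_iN_iN_i^*)^2\le C\nu_i^2\nu_i^{*2}/n+o(1)(\nu_i^2+\nu_i^{*2}),\\
\E_i\,\xi_i^4(N_iN_i^*)^2=o(1)(\nu_i^2+\nu_i^{*2}).
\end{gathered}
\end{equation}
The same bounds hold with $\eps_i^*,\nu_i^*,N_i^*$ replaced by $\bar\eps_i^*=x_i'\bar b^*$, $\bar\nu_i^*=1+|\bar r_i^*|$ and $\bar N_i^*=\bar\nu_i^*+|\bar\eps_i^*|$.

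\begin{lemma}\label{Lloo}
(a) On $\Omega$ we have $c\le D_i\le C$ and, with $w_i=G^{(i)}v_i$,
\begin{gather}
d-d^{(i)}=z_i\eta_i+w_ir_i,\qquad r-r^{(i)}=R^{(i)}\iota_i\eta_i-AY^{(i)}w_ir_i,\label{upd}\\
(1+\zeta_i)r_i-\varrho_i\eta_i=r_i^{(i)},\qquad q_ir_i+(1+\zeta_i)\eta_i=\eps_i,\label{two}\\
R_{ii}=\varrho_i/D_i,\qquad D_i\,GY'A\iota_i=(1+\zeta_i)z_i+\varrho_iw_i,\label{lev}\\
D_i(G^{(i)}-G)=\varrho_iw_iw_i'+(1+\zeta_i)(z_iw_i'+w_iz_i')-q_iz_iz_i'.\label{Gupd}
\end{gather}
In particular, $|r_i|+|\eta_i|+\|r-r^{(i)}\|+\sqrt n\|b-b^{(i)}\|\le CN_i$ and $\|G-G^{(i)}\|_F+|\tr G-\delta_i|\le C/n$.

(b) $\|\sum_iN_i^2\|_{L^2}\le Cn$ and $\max_iN_i\le C\|r\|_\infty+O_p(n^{1/4})$.

(c) Let $B=B_0+\mathcal L(b)$ be a matrix with $p$ columns, where $b$ may come from any system. Suppose that $B_0$ and the linear map $\mathcal L$ are nonrandom, $\|B_0\|_F\le C$ and $\|\mathcal L(y)\|_F\le C\|y\|$. Then
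\[
\Big\|\sum_i\big(\|B^{(i)}z_i\|^2+\|B^{(i)}w_i\|^2\big)\Big\|_{L^2}\le C/n .
\]
\end{lemma}

\begin{proof}
(a) Subtracting the two versions of \eqref{sys} gives
\[
r-r^{(i)}=A\iota_i\eta_i-AY^{(i)}(d-d^{(i)}),\qquad Y^{(i)\prime}(r-r^{(i)})=-v_ir_i .
\]
These imply \eqref{upd}. Taking the $i$-th coordinate, and using $\eta_i=\eps_i-v_i'(d-d^{(i)})$, gives \eqref{two}.

The determinant of \eqref{two} is $D_i$. By the determinant formula for a rank-two update, $D_i=\det(Y'AY)/\det(Y^{(i)\prime}AY^{(i)})$. Now $Y^{(i)\prime}AY^{(i)}\le2Y'AY+2v_iv_i'\le CY'AY$. All eigenvalues of $G^{(i)}Y'AY$ are thus at least $1/C$, and all but two equal one. Hence $D_i\ge c$. Solving \eqref{two} for $(f,g,s)=(\iota_i,0,0)$ gives \eqref{lev}, and solving it for $(0,g,0)$ gives \eqref{Gupd}.

(b) By \eqref{two}, $(1+\zeta_i)r_i^{(i)}=D_ir_i-\varrho_i\eps_i$. Hence $N_i\le C(1+|r_i|+|\eps_i|+\sqrt n|\zeta_i|)$. Both claims follow, since $\|r\|^2\le Cn$ and the last two terms are bounded in $L^4$.

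(c) The $L^4$ norms of $\|B^{(i)}w_i\|$ and $\zeta_i\|B^{(i)}z_i\|$ are $O(1/n)$. By \eqref{lev}, it remains to bound $\sum_i\|B^{(i)}GY'A\iota_i\|^2$. This is at most $2\tr(BGB')+Cn^{-1}\sum_i\|b-b^{(i)}\|^2$, which is $O(1/n)$ in $L^2$ by (a) and (b).
\end{proof}

Equations \eqref{two} can be rewritten as
\begin{equation}\label{iter}
\begin{aligned}
\eta_i+\delta_ir_i&=\eps_i-\chi_ir_i-\zeta_i\eta_i,\\
r_i&=\mu_i+\omega_i\eps_i-\omega_i\chi_ir_i-\zeta_i\{(1-\delta_i\omega_i)r_i+\omega_i\eta_i\}.
\end{aligned}
\end{equation}
To first order, this says that
\begin{equation}\label{first}
r_i=\mu_i+\omega_i\eps_i+O(\xi_iN_i),\qquad \eta_i=\eps_i-\delta_i(\mu_i+\omega_i\eps_i)+O(\xi_iN_i).
\end{equation}
Define
\begin{align*}
\Phi_i&=\mu_i^*\eps_i+\mu_i\eps_i^*+\omega_i(\eps_i\eps_i^*-b^{(i)\prime}b^{*(i)}),\\
\Psi_i&=\bar r_i^*\eps_i+\mu_i\bar\eps_i^*+\omega_i(\eps_i\bar\eps_i^*-b^{(i)\prime}\bar b^*).
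\end{align*}

\begin{lemma}\label{Lvar}
(a) There are $i$-free $F_i$ such that $\sqrt n(F-F_i)=\Phi_i+O(\xi_iN_iN_i^*)$. Moreover, $\sum_i\E(F-F_i)^2\le C$ and $\E(F-\E F)^4=o(n)$.

(b) For nonrandom $B$, $\Var\tr(BG)\le C\min\{n^{-2}\|B\|^2,\ n^{-5/2}\|B\|_F^2\}$.
\end{lemma}

\begin{proof}
(a) By \eqref{upd}, $\sqrt n(F-F^{(i)})=r_i^{*(i)}\eta_i+\eps_i^*r_i$. Insert \eqref{first} and absorb the $i$-free terms into $F_i$. This gives the expansion. We have $N_iN_i^*\le Cn$ and $\E_i(\eps_i\eps_i^*)^4=o(n^2)$, so \eqref{xiN} yields
\begin{equation}\label{inc}
\E_i(F-F_i)^2\le C(\nu_i^2+\nu_i^{*2})/n,\qquad \E_i(F-F_i)^4=o(1)(\nu_i^2+\nu_i^{*2}).
\end{equation}
Lemma \ref{Lloo}(b) gives the second claim. For the third, apply \eqref{BR} to $\Xi_i=\E(F-\E_iF\mid x_1,\dots,x_i)$. By Jensen's inequality, \eqref{inc} and Lemma \ref{Lloo}(b), the two terms in the bound are $O(1)$ and $o(n)$.

(b) We may take $B$ symmetric. Let $\|B\|\le1$. By \eqref{Gupd}, $n\tr\{B(G-G^{(i)})\}$ is a rational function of the bounded variables $\zeta_i$, $q_i$, $nz_i'Bw_i$ and $nw_i'Bw_i$. Its coefficients are bounded and $i$-free. Under $\E_i$, these four variables are within $Cn^{-1/2}$ in $L^2$ of $0$, $\delta_i$, $0$ and $n\tr(G^{(i)}BG^{(i)})$. The denominator is at least $c$ at both points. Thus \eqref{ES} gives $\Var\tr(BG)\le C/n^2$.

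For a unit vector $y$, part (a) with both systems equal to $(A,0,ny,0)$ gives $\Var(y'Gy)\le C/n^3$. If $\|B\|_F\le1$, split the spectrum of $B$ at modulus $n^{-1/4}$. One part has nuclear norm at most $n^{1/4}$, and the other has operator norm at most $n^{-1/4}$. Each contributes a standard deviation $O(n^{-5/4})$.
\end{proof}

\begin{lemma}\label{Lrep}
There are variables $W_i=\Psi_i+O(\xi_iN_i\bar N_i^*)$ such that
\begin{equation}\label{rep}
\Big\|F-\bar\cB-n^{-1/2}\sum_i(W_i-\E_iW_i)\Big\|_{L^2}\to0,
\end{equation}
where
\[
\bar\cB=-n^{-1/2}\sum_i\bar\omega_i\Cov\big\{v'\bar Gv,\ \bar r_i^*x'\bar b+\bar r_ix'\bar b^*+\bar\omega_i(x'\bar b)(x'\bar b^*)\big\}=O(1).
\]
Moreover $\|F\|_{L^2}\le C$. For nonrandom unit vectors $y$, the variables
\begin{equation}\label{iso}
\sqrt n\,y'(b-\bar b),\quad y'(r-\bar r),\quad n^{3/2}y'(G-\bar G)y,\quad \sqrt n(\omega_i-\bar\omega_i),\quad y'(\mu-\bar r)
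\end{equation}
are bounded in $L^2$, where $\mu=(\mu_1,\dots,\mu_n)'$.
\end{lemma}

\begin{proof}
\emph{Step 1: an exact identity.} By \eqref{sys} and \eqref{det},
\begin{align*}
\gamma(r-\bar r)+M(d-\bar d)&=A(Xb+\delta r),\\
M'(r-\bar r)-(k-p)(d-\bar d)&=-J'\{X'r-(k-p)b\}.
\end{align*}
Multiply by $\bar r^{*\prime}$ and $\bar d^{*\prime}$ respectively, and add. By \eqref{det} for the dual system, and since $k-p=\sum_iR_{ii}$,
\[
\sqrt nF=\sum_i\{\bar r_i^*(\eta_i+\delta r_i)+\bar\eps_i^*r_i-R_{ii}\,b'\bar b^*\}.
\]
Let $W_i=\bar r_i^*(\eta_i+\delta_ir_i)+\bar\eps_i^*r_i-R_{ii}\,b^{(i)\prime}\bar b^*$. Then
\[
\Big|\sqrt nF-\sum_iW_i\Big|\le Cn\max_i|\delta-\delta_i|+C\sum_iN_i\big(|\bar b^{*\prime}Jz_i|+|\bar b^{*\prime}Jw_i|\big).
\]
The right side is bounded in $L^2$ by Lemmas \ref{Lloo} and \ref{Lvar}(b). It remains to study $\cB^\circ=n^{-1/2}\sum_i\E_iW_i$.

\emph{Step 2: the conditional means.} Substitute \eqref{first} into the right side of \eqref{iter}, and use
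\[
R_{ii}=\omega_i-\omega_i^2\chi_i-2\omega_i(1-\delta_i\omega_i)\zeta_i+O(\xi_i^2).
\]
This gives
\[
W_i=\Psi_i-\chi_i(\bar r_i^*\mu_i+\omega_i\Psi_i)+\zeta_i\Upsilon_i+O(\xi_i^2N_i\bar N_i^*).
\]
Here $\Upsilon_i$ is a linear combination of $1$, $\bar r_i^*\mu_i$, $\bar r_i^*\eps_i$, $\mu_i\bar\eps_i^*$ and $\eps_i\bar\eps_i^*$ with bounded $i$-free coefficients. In particular $W_i=\Psi_i+O(\xi_iN_i\bar N_i^*)$.

By \eqref{mom} and \eqref{xi}, the conditional means of $\Psi_i$, of $\chi_i\bar r_i^*\mu_i$, of the first two terms of $\zeta_i\Upsilon_i$, and of the remainder are all $o(n^{-1/2})\nu_i\bar\nu_i^*$. They contribute $o(1)$ to $\cB^\circ$ in $L^2$.

The matrices $\E(v_ix_i')$ and $\E(\bar\eps_i^*v_ix_i')$ have bounded norm and do not depend on $i$. Hence each of $\E_i(\zeta_i\eps_i)$, $\E_i(\zeta_i\bar\eps_i^*)$ and $\E_i(\zeta_i\eps_i\bar\eps_i^*)$ has the form $B^{(i)}z_i$ for a row vector $B$ as in Lemma \ref{Lloo}(c). By Cauchy--Schwarz, the other three terms of $\zeta_i\Upsilon_i$ contribute $O(n^{-1/2})$ in $L^2$.

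Define $\cT_1(B)=\Cov(x,v'Bv)$ and $\cT_2(B)=\Cov\{(x'\bar b^*)x,v'Bv\}$. Both satisfy $\|\cT_j(B)\|\le C\|B\|_F$. The only term left is $-\omega_i\E_i(\chi_i\Psi_i)$. After undoing the truncation in it, we have, up to $o(1)$ in $L^2$,
\begin{equation}\label{Bc}
\cB^\circ=-n^{-1/2}\sum_i\omega_i\big\{\cT_1(G^{(i)})'(\bar r_i^*b^{(i)}+\mu_i\bar b^*)+\omega_i\cT_2(G^{(i)})'b^{(i)}\big\}.
\end{equation}
The right side is at most $C(n^{-1}\sum_i\nu_i^2)^{1/2}$ in modulus, and so is bounded in $L^4$. Thus $\E F=O(1)$. By \eqref{ES} and Lemma \ref{Lvar}, $\|F\|_{L^2}\le C$.

\emph{Step 3: proof of \eqref{iso}.} Up to sign, the first three variables are statistics $F$. So is $\sqrt n(R_{ii}-\bar\omega_i)$, with both systems equal to $(A,\sqrt n\iota_i,0,0)$, and $R_{ii}-\omega_i=O(\xi_i)$. For the last variable, apply \eqref{SK} with $U_i=y_ir_i$, and Lemma \ref{Lvar}(a) with $F=r_i-\bar r_i$. This bounds $\sum_iy_i(r_i-\E_ir_i)$ in $L^2$. By \eqref{first}, $|\E_ir_i-\mu_i|\le C\nu_i/\sqrt n$, and Lemma \ref{Lloo}(b) completes the step.

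\emph{Step 4: the limit of \eqref{Bc}.} By Lemma \ref{Lloo} and \eqref{iso}, replacing $G^{(i)},b^{(i)},\omega_i$ by $G,b,\bar\omega_i$ costs $O_p(n^{-1/2})$. Each coordinate of $\cT_j(G)$ is $\tr(BG)$ for some $B$ with $\|B\|_F\le C$. Lemma \ref{Lvar}(b) therefore gives $\E\|\cT_j(G-\E G)\|^2\le Cn^{-3/2}$. Also $\|\E G-\bar G\|_F\le C/n$ by \eqref{iso}. So $G$ can be replaced by $\bar G$ at a cost $O_p(n^{-1/4})$.

The vectors $\sqrt n\,\cT_j(\bar G)$ are nonrandom and bounded. By \eqref{iso}, we may finally replace $b$ by $\bar b$ and $\mu$ by $\bar r$. The result is $\bar\cB$, and the $L^4$ bound turns convergence in probability into convergence in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Existence follows from Lemma \ref{Linv}. Let $A=A_l$. In view of \eqref{iso}, it suffices to prove that
\begin{equation}\label{kclose}
\kappa-\kappa_l=o(\sqrt n).
\end{equation}
Take both systems equal to $(A,0,n\iota_j,0)$. Then $F=-n^{3/2}(G-\bar G)_{jj}$, $\bar r=nMQ\iota_j$ and $\bar b=nJ\bar G\iota_j$. With $\bar\omega=(\bar\omega_1,\dots,\bar\omega_n)'$, the sum over $j\le p$ of the corresponding $\bar\cB$ is
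\[
-n^{3/2}\Cov\big(v'\bar Gv,\ 2\bar\omega'MQ\bar Gv+\|\bar\omega\|^2v'\bar G^2v\big).
\]
Both arguments of the covariance have standard deviation $O(n^{-1/2})$, so this sum is $O(\sqrt n)$. Taking expectations in \eqref{rep} and summing over $j$ gives $n^{3/2}(\delta-\tr\bar G)=o(n)$. Since $\delta=\gamma-1$ and $\bar G=\gamma Q$,
\[
\frac{k-p}\kappa+\tr(H+\kappa I)^{-1}=1+o(n^{-1/2}).
\]
Between $\kappa$ and $\kappa_l$, the derivative of the left side is at most $-c/n$. This proves \eqref{kclose}.
\end{proof}

\subsection{Proof of Theorem 2}

Call a sequence of systems \emph{diffuse} if $\|\bar r\|_\infty=o(\sqrt n)$. Lemmas \ref{Lvar} and \ref{Lrep} give $\sum_j\E(r_j-\bar r_j)^4=o(n^2)$, so a diffuse system has $\|r\|_\infty=o_p(\sqrt n)$. Let $\mm$ be the maximum of $N_i/\sqrt n$ over $i$ and over the finitely many diffuse systems under discussion. By Lemma \ref{Lloo}(b), $\mm$ is bounded and tends to zero in probability. Hence
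\begin{equation}\label{small}
\E\Big(\mm\cdot\frac1n\sum_iN_i^2\Big)\to0\quad\text{for every system, diffuse or not.}
\end{equation}

A tilde marks a second system and its dual, whose projection may differ from $A$. Put
\[
\langle r,\tilde r\rangle=\mu'\tilde\mu+(\bar\omega'\tilde{\bar\omega})\,b'\tilde b ,
\]
and define $\langle r,\tilde r^*\rangle$ likewise. Let $c_3$ and $c_4$ be the third and fourth cumulant tensors of $x$. Define $\Gamma=\Gamma(F,\tilde F)$ by
\begin{align}
n\Gamma={}&(\bar r^{*\prime}\tilde\mu^*)(b'\tilde b)+\langle r,\tilde r\rangle(\bar b^{*\prime}\tilde b^*)+(\bar r^{*\prime}\tilde\mu)(b'\tilde b^*)+\langle r,\tilde r^*\rangle(\bar b^{*\prime}\tilde b)\notag\\
&+\sum_i\big\{\tilde{\bar\omega}_i\,c_3(\bar r_i^*b+\mu_i\bar b^*,\tilde b,\tilde b^*)+\bar\omega_i\,c_3(\tilde\mu_i^*\tilde b+\tilde\mu_i\tilde b^*,b,\bar b^*)\notag\\
&\hspace{1.6cm}+\bar\omega_i\tilde{\bar\omega}_i\,c_4(b,\bar b^*,\tilde b,\tilde b^*)\big\}.\label{Gamma}
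\end{align}
For a vector $y$ and a matrix $B$, the Frobenius inner products of $B$ with $c_3(y,\cdot,\cdot)$ and with $c_4(\bar b^*,y,\cdot,\cdot)$ are, respectively,
\[
\Cov(x'y,x'Bx)\qquad\text{and}\qquad \Cov\{(x'\bar b^*)(x'y),x'Bx\}-\bar b^{*\prime}(B+B')y .
\]
The same identity holds with any vector $w$ in place of $\bar b^*$. By Assumption 2(b),
\begin{equation}\label{tens}
\|c_3(y,\cdot,\cdot)\|_F\le C\|y\|,\qquad \|c_4(w,y,\cdot,\cdot)\|_F\le C\|w\|\|y\|.
\end{equation}
In particular, $\Gamma$ is bounded in $L^2$.

\begin{lemma}\label{Lstein}
(a) If $F$ and $\tilde F$ are built from diffuse systems and arbitrary duals, then $\E(F\tilde F)=\bar\cB\,\E\tilde F+\E\Gamma(F,\tilde F)+o(1)$.

(b) Let $T=F^{[1]}+F^{[2]}$ be a sum of two statistics whose systems and duals are all diffuse. Then, for $l=1,2$ and fixed $z$,
\[
\E(F^{[l]}e^{\ii zT})=\bar\cB^{[l]}\,\E e^{\ii zT}+\ii z\sum_{m=1}^2\E\{\Gamma(F^{[l]},F^{[m]})e^{\ii zT}\}+o(1).
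\]
\end{lemma}

\begin{proof}
(a) By \eqref{xiN} and \eqref{small},
\begin{equation}\label{neg}
\frac1n\sum_i\E(W_i-\E_iW_i-\Psi_i)^2\to0,\qquad \frac1n\sum_i\E\{\sqrt n(\tilde F-\tilde F_i)-\tilde\Phi_i\}^2\to0 .
\end{equation}
The averages of $\E\Psi_i^2$ and $\E\tilde\Phi_i^2$ are bounded. Since $W_i-\E_iW_i$ is orthogonal to $i$-free variables, \eqref{rep} gives
\[
\E\{(F-\bar\cB)\tilde F\}=n^{-1/2}\sum_i\E\{(W_i-\E_iW_i)(\tilde F-\tilde F_i)\}+o(1)=\frac1n\sum_i\E(\Psi_i\tilde\Phi_i)+o(1).
\]
It remains to show that
\begin{equation}\label{kern}
\Big\|\frac1n\sum_i\E_i(\Psi_i\tilde\Phi_i)-\Gamma\Big\|_{L^1}\to0 .
\end{equation}
Undoing the truncation changes the $i$-th term by $o(1)(\nu_i+\bar\nu_i^*)(\tilde\nu_i+\tilde\nu_i^*)$. Expanding the product then gives the $i$-th summand of \eqref{Gamma}, with $b^{(i)},\tilde b^{(i)},\tilde b^{*(i)},\omega_i,\tilde\omega_i$ in place of $b,\tilde b,\tilde b^*,\bar\omega_i,\tilde{\bar\omega}_i$.

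The vectors $b^{(i)}$ and $\tilde b^{(i)}$ are within $C\mm$ of $b$ and $\tilde b$. The vector $\tilde b^{*(i)}$ is within $C\tilde N_i^*/\sqrt n$ of $\tilde b^*$, and it never appears in the same term as $\tilde\mu_i^*$. Replacing these three vectors thus costs at most $C\mm(N_i+\bar\nu_i^*)(\tilde N_i+\tilde N_i^*)$, which is negligible by \eqref{small}. A term containing $\omega_i$ or $\tilde\omega_i$ has at most one of the factors $\bar r_i^*,\mu_i,\tilde\mu_i,\tilde\mu_i^*$. The last replacement therefore follows from \eqref{iso} and Cauchy--Schwarz.

(b) Write $T_i=F_i^{[1]}+F_i^{[2]}$ and $\Phi_i^+=\Phi_i^{[1]}+\Phi_i^{[2]}$. Then
\[
\sqrt n(e^{\ii zT}-e^{\ii zT_i})=\ii ze^{\ii zT_i}\Phi_i^++O\big(|\sqrt n(T-T_i)-\Phi_i^+|\big)+O\big(|\Phi_i^+|\wedge n^{-1/2}|\Phi_i^+|^2\big).
\]
The first error is negligible in average mean square by \eqref{neg}. For the second, treat the linear and quadratic parts of each $\Phi_i$ separately. The conditional fourth moment of a linear part, divided by $n$, is at most $C(\nu_i^4+\nu_i^{*4})/n\le C\mm^2(\nu_i^2+\nu_i^{*2})$, so \eqref{small} applies. The quadratic parts have uniformly integrable squares. Arguing as in (a), we obtain
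\[
\E\{(F^{[l]}-\bar\cB^{[l]})e^{\ii zT}\}=\frac{\ii z}n\sum_i\E\{e^{\ii zT_i}\E_i(\Psi_i^{[l]}\Phi_i^+)\}+o(1).
\]
By \eqref{inc}, $\E_i|T-T_i|\le C\mm$, so \eqref{small} lets us replace $T_i$ by $T$. Now apply \eqref{kern}.
\end{proof}

When $p\asymp n$, the vector $b-\bar b$ is small in each fixed direction but not in norm. The inner products in \eqref{Gamma} therefore differ from those of the deterministic solutions. The next lemma computes them.

\begin{lemma}\label{Lover}
Consider two diffuse systems with $k\le\tilde k$, and let $\Lambda=\tr(Q\tilde Q)/\{1-\tr(QH\tilde Q)\}$.

(a) Both $r'\tilde r$ and $\langle r,\tilde r\rangle$ equal $\tilde\gamma\,\bar r'\tilde{\bar r}+(k-p)\,\bar b'\tilde{\bar b}+o_p(n)$.

(b) $b'\tilde b=\tilde\gamma\,\bar b'\tilde{\bar b}+\gamma\tilde\gamma^2\Lambda\,\bar r'\tilde{\bar r}+o_p(1)$.

(c) Let $\cT$ be a nonrandom symmetric 3-tensor with $\|\cT(y,\cdot,\cdot)\|_F\le C\|y\|$. For any three diffuse systems, $\cT(b_1,b_2,b_3)=\cT(\bar b_1,\bar b_2,\bar b_3)+o_p(1)$. The same holds if some arguments are bounded nonrandom vectors.
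\end{lemma}

\begin{proof}
(a) Apply \eqref{SK} with $U_i=r_i\tilde r_i$ and $U_{ij}=r_i^{(j)}\tilde r_i^{(j)}$. By Lemma \ref{Lloo}(a), the right side is at most $Cn\,\E\{\mm^2\sum_j(N_j^2+\tilde N_j^2)\}=o(n^2)$. By \eqref{first},
\[
\E_iU_i=\mu_i\tilde\mu_i+\omega_i\tilde\omega_i\,b^{(i)\prime}\tilde b^{(i)}+o(1)\nu_i\tilde\nu_i .
\]
Hence $r'\tilde r=\langle r,\tilde r\rangle+o_p(n)$.

Next take $U_i=u_ir_i$, with $U_{ij}=u_ir_i^{(j)}$ for $j\ne i$ and $U_{ii}=0$. The right side of \eqref{SK} is at most $C\,\E(\max_iu_i^2\sum_jN_j^2)=O(n^{3/2})$. Also $\E_iU_i=\omega_is_0'b^{(i)}+o(1)\nu_i$ and $\sum_i\omega_i=k-p+o_p(n)$. So $r'Xs_0=(k-p)\bar b's_0+o_p(n)$.

Since $r$ lies in the range of $\tilde A$, \eqref{sys} and \eqref{iso} give
\[
r'\tilde r=r'\tilde f+r'X\tilde s-g'\tilde d=\bar r'\tilde f+(k-p)\bar b'\tilde s-g'\tilde{\bar d}+o_p(n).
\]
Substituting $g$ and $\tilde A\tilde f$ from \eqref{det} proves (a).

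For (b) and (c) we need a concentration fact. Let $\cS$ be a nonrandom vector-valued bilinear map such that $\cS(\cdot,y)$ and $\cS(y,\cdot)$ have Frobenius norm at most $C\|y\|$. Then
\begin{equation}\label{bil}
\E\|\cS(b,\tilde b)-\E\cS(b,\tilde b)\|^2\to0 .
\end{equation}
To see this, let $B=\cS(J\,\cdot\,,\tilde b)$. By \eqref{upd},
\[
\sum_i\|\cS(b-b^{(i)},\tilde b^{(i)})\|^2\le Cn\mm^2\sum_i(\|B^{(i)}z_i\|^2+\|B^{(i)}w_i\|^2).
\]
Its mean tends to zero by Lemma \ref{Lloo}(c). The term with the two systems exchanged is handled in the same way. The cross term is at most $Cn^{-2}\sum_iN_i^2\tilde N_i^2$, whose mean tends to zero by \eqref{small}. Thus \eqref{ES} proves \eqref{bil}.

(b) For $j\le p$, give both systems the dual with $f^*=0$ and $g^*=n\iota_j$. Then $F=\sqrt n(d-\bar d)_j$, $\bar r^*=nMQ\iota_j$, $\bar b^*=nJ\bar G\iota_j$ and $b^*=nJG\iota_j$, and likewise with tildes. Lemma \ref{Lstein}(a) holds for every sequence of duals, hence uniformly in $j$. Sum it over $j$ and divide by $n$. By \eqref{iso}, the left side becomes
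\[
\E(b-\bar b)'(\tilde b-\tilde{\bar b})=\E\,b'\tilde b-\bar b'\tilde{\bar b}+o(1).
\]

Consider $\bar\cB\,\E\tilde F$ and the terms of $\Gamma$ other than the first two in \eqref{Gamma}. Each is the product of a factor bounded in $L^2$ and a factor $h_j$ with $\sum_jh_j^2\le C$. Indeed, $h_j$ is either the value at $\iota_j$ of a linear functional of bounded norm or, by \eqref{tens}, the $j$-th diagonal entry of a matrix of bounded Frobenius norm. These terms contribute $O(n^{-1/2})$.

In the first two terms, \eqref{iso} lets us replace $\tilde\mu^*$ by $\tilde{\bar r}^*$ and $\tilde b^*$ by $\tilde{\bar b}^*$. We obtain
\[
\E\,b'\tilde b-\bar b'\tilde{\bar b}=\tr(QH\tilde Q)\,\E\,b'\tilde b+\gamma\tilde\gamma\tr(Q\tilde Q)\,\E\langle r,\tilde r\rangle+o(1).
\]
Since $QH=I-\kappa Q$, \eqref{kclose} gives $1-\tr(QH\tilde Q)=1/\tilde\gamma+\kappa\tr(Q\tilde Q)+o(1)$. Insert (a), which also holds in mean, and use $\gamma(k-p)=\kappa$. Solving gives the stated value for $\E\,b'\tilde b$. Applying \eqref{bil} to the inner product proves (b).

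(c) By \eqref{bil}, the vector $\cT(\cdot,b_2,b_3)$ is within $o_p(1)$ of a bounded nonrandom vector. So \eqref{iso} lets us replace $b_1$ by $\bar b_1$. For nonrandom $B$ with $\|B\|_F\le C$, \eqref{iso} also gives $\E\|B(b-\bar b)\|^2\le C/n$. Taking $B=\cT(\bar b_1,\cdot,\cdot)$ handles the other two arguments. This last step also covers nonrandom arguments.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $F^{[l]}$ be built from the system $(A_l,0,0,s_0)$ and the dual $(A_l,0,na_l,0)$. By \eqref{kclose}, $T_n=T+o_p(1)$ with $T=F^{[1]}+F^{[2]}$. Also by \eqref{kclose},
\begin{gather*}
\bar b=s_0-J\theta_l,\qquad \bar b^*=\gamma_lJt_l,\qquad \bar\omega_i=\pi_{li}/\gamma_l,\\
\bar r=-M\theta_l/\gamma_l,\qquad \bar r^*=Mt_l,
\end{gather*}
up to errors of norm $o(1)$ in the first line and $o(\sqrt n)$ in the second. By Assumption 3, all four systems are diffuse. With these values,
\[
\bar r_i^*x'\bar b+\bar r_ix'\bar b^*=\phi_{li},\qquad \bar\omega_i(x'\bar b)(x'\bar b^*)=\pi_{li}\psi_l,\qquad \bar\omega_i\bar G=\pi_{li}Q_l .
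\]
Hence $\bar\cB^{[1]}+\bar\cB^{[2]}=\cB_n+o(1)$.

Now consider $\Gamma(F^{[l]},F^{[m]})$. By \eqref{iso}, \eqref{tens} and Lemma \ref{Lover}(c), the cumulant terms in \eqref{Gamma} equal $n\Sigma^C_{lm}+o_p(n)$. Apply \eqref{iso} and Lemma \ref{Lover}(a),(b) to the first line of \eqref{Gamma}. Up to $o_p(n)$, it equals
\begin{align*}
&\gamma_{l\vee m}\sum_i(\bar r_i^*\bar b+\bar r_i\bar b^*)'(\tilde{\bar r}_i^*\tilde{\bar b}+\tilde{\bar r}_i\tilde{\bar b}^*)\\
&\quad+(k_{l\wedge m}-p)\{(\bar b^{*\prime}\tilde{\bar b}^*)(\bar b'\tilde{\bar b})+(\bar b^{*\prime}\tilde{\bar b})(\bar b'\tilde{\bar b}^*)\}\\
&\quad+\gamma_l\gamma_m\gamma_{l\vee m}\Lambda_{lm}\{(\bar r^{*\prime}\tilde{\bar r}^*)(\bar r'\tilde{\bar r})+(\bar r^{*\prime}\tilde{\bar r})(\bar r'\tilde{\bar r}^*)\}.
\end{align*}
Since $(k_{l\wedge m}-p)\gamma_l\gamma_m=\kappa_{l\wedge m}\gamma_{l\vee m}$, these are the three terms of $n\Sigma^N_{lm}$ in \eqref{SN}. Thus $\Gamma(F^{[l]},F^{[m]})-\Sigma^N_{lm}-\Sigma^C_{lm}\to0$ in probability. The convergence also holds in $L^1$, because $\Gamma$ is bounded in $L^2$.

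By Lemma \ref{Lstein}(b), the function $\varphi_n(z)=\E e^{\ii zT}$ satisfies
\[
\varphi_n'(z)=(\ii\cB_n-z\Sigma_n)\varphi_n(z)+o(1)
\]
for every $z$. The error is bounded on compact sets, since $\E|T|\le C$. Multiply by $\exp(-\ii z\cB_n+z^2\Sigma_n/2)$ and integrate from $0$ to $z$. Dominated convergence proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary 1]
We have $k_l-\kappa_l=\sum_iM_i'Q_lM_i\le p$, $\gamma_l=1+O(p/n)$, $\Lambda_{lm}=O(p/n^2)$ and $\|Q_l\|_F=O(\sqrt p/n)$. Hence $\cB_n\to0$. At a cost $o(1)$, we may replace $(\gamma_l,\kappa_{l\wedge m},\pi_{li},\Lambda_{lm})$ in \eqref{SN} and \eqref{SC} by $(1,k_{l\wedge m},(A_l)_{ii},0)$. As $\tr(A_lA_m)=k_{l\wedge m}$, the result is the stated variance. Finally, $\|\theta_l-k_l(H+k_lI)^{-1}\rho\|\le Cp/n$.
\end{proof}

\begin{proof}[Proof of Corollary 2]
Assumption 3 holds because $\|M\|=o(\sqrt n)$. We have $\kappa_l=k_l+o(n)$, $\|k_lQ_l-I\|\to0$, $\|\theta_l-\rho\|\to0$ and $\max_i|\pi_{li}-(A_l)_{ii}|\to0$. All terms containing $\phi_{li}$ or $H$ are $o(1)$, and $\psi_l=(n/k_l)\sigma(a_l'v)e+o(1)$ in $L^2$. Therefore, up to $o(1)$,
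\[
\Sigma^N_{11}=\frac{n\sigma^2}{K-p},\qquad \Sigma^N_{22}=-\Sigma^N_{12}=\frac{n\sigma^2}{n-p}.
\]
Summing \eqref{SC} gives the term in $\varpi_n$. The formula for $\cB_n$ follows from \eqref{bias} and $\varpi_n=n\sum_iP_{ii}^2/K^2-1$.
\end{proof}

\subsection{Proof of Theorem 3}

Both $\mathcal D_n$ and $\lambda_n$ depend on $L$ only through its range, so assume $L'L=I$. Let
\[
\varsigma_n^2=n\sigma^2\{(K-p)^{-1}-(n-p)^{-1}\},
\]
which is bounded away from zero and infinity. Under either condition of the theorem, the terms in $\varpi_n$ in Corollary 2 vanish in the limit. By the Cram\'er--Wold device,
\[
\sqrt n\,L'(\hat\Delta-\Delta)/\varsigma_n\stackrel d\to N(0,I_{p_0}).
\]
Apply Lemma \ref{Lover}(a) with both systems equal to $(I_n,0,0,s_0)$. It gives $\|\hat r\|^2=(n-p)\sigma^2+o_p(n)$. With Theorem 1 and polarization, this yields $nL'\hat SL=\varsigma_n^2I+o_p(1)$. Since $\lambda_n=n\|L'\Delta\|^2/\varsigma_n^2$, both conclusions follow. \qed

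\section*{References}
\small
\begin{description}
\setlength\itemsep{0pt}
\item Anatolyev, S. (2013). Instrumental variables estimation and inference in the presence of many exogenous regressors. \emph{Econometrics Journal} 16.
\item Anatolyev, S. and P. Yaskov (2017). Asymptotics of diagonal elements of projection matrices under many instruments/regressors. \emph{Econometric Theory} 33.
\item Anderson, T. W., N. Kunitomo and Y. Matsushita (2010). On the asymptotic optimality of the LIML estimator with possibly many instruments. \emph{Journal of Econometrics} 157.
\item Bai, Z., B. Miao and G. Pan (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Annals of Probability} 35.
\item Bai, Z. and W. Zhou (2008). Large sample covariance matrices without independence structures in columns. \emph{Statistica Sinica} 18.
\item Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62.
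\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1.
\item Chang, W., A. K. Kuchibhotla and A. Rinaldo (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
\item Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73.
\item Dozier, R. B. and J. W. Silverstein (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{Journal of Multivariate Analysis} 98.
\item Durbin, J. (1954). Errors in variables. \emph{Review of the International Statistical Institute} 22.
\item El Karoui, N., D. Bean, P. J. Bickel, C. Lim and B. Yu (2013). On robust regression with high-dimensional predictors. \emph{Proceedings of the National Academy of Sciences} 110.
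\item Fan, Z., R. Ma, E. Paquette and Z. Wang (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\item Gautier, E. and C. Rose (2011, revised). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.
\item Hachem, W., P. Loubaton, J. Najim and P. Vallet (2013). On bilinear forms based on the resolvent of large random matrices. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 49.
\item Hansen, C., J. Hausman and W. Newey (2008). Estimation with many instrumental variables. \emph{Journal of Business \& Economic Statistics} 26.
\item Hu, C., J. Hu and Z. Bai (2026). Local laws and edge universality for noncentral sample covariance matrices. arXiv:2608.27307.
\item Huang, Z., C. Wang and J. Yao (2023a). A specification test for the strength of instrumental variables. arXiv:2302.14396.
\item Huang, Z., C. Wang and J. Yao (2023b). The first-stage F test with many weak instruments. arXiv:2302.14423.
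\item Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89.
\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics} 50.
\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields} 166.
\item Staiger, D. and J. H. Stock (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65.
\item Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25.
\item Tikhomirov, K. E. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. \emph{Israel Journal of Mathematics} 212.
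\item van Hasselt, M. (2010). Many instruments asymptotic approximations under nonnormal error distributions. \emph{Econometric Theory} 26.
\item Yin, Y. and W. Zhou (2023). Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications. arXiv:2312.16373.
\end{description}

\end{document}
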